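\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator*{\avg}{avg}
\DeclareMathOperator{\cov}{cov}

\begin{document}

\title[Worst-case accuracy of mean field approximations]{Worst-Case Accuracy and Time Horizon of Classical and Refined Mean Field Approximation for Synchronous Sampling Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
At any fixed time, the mean field approximation of a smooth synchronous model with $N$ objects has a bias of order at most $1/N$. Gast, Latella and Massink computed the leading term and used it to refine the approximation. We ask how large the errors can be as a function of the time $t$ and of the number $n$ of local states. We consider models with a deterministic initial state in which each object reads $d-1$ random partners per step. Constants depend on $d$.

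For all $N$ and all $n,t\ge2$, we prove that the worst-case bias of the occupancy measure in $\ell^1$ has order $\min\{1,R/N\}$, for an explicit $R=R(n,t)$. For large $n$ and $t\ge\log_2n$, $R$ has order $d^t\log n\log\log n$. The worst-case bias of the refined approximation is $O(t^4R^2/N^2)$, and it is $\Omega(\min\{1,R/N\}^2)$ for large $n$ and $t\ge3$. This determines, up to a bounded number of steps, how long both approximations are guaranteed to be accurate. For large $n$, no refinement of fixed order lasts longer.
\end{abstract}

\maketitle

\section{Introduction}

Epidemics, gossip protocols and collective decision rules are often described by a population of objects that update their states in rounds, each after looking at a few others chosen at random. Mean field approximation replaces the random occupancy measure $M(t)$ of such a population by a deterministic sequence $\mu(t)$ \cite{LMM}. Gast, Latella and Massink \cite{GLM} showed that, for $N$ objects,
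\begin{equation}\label{eq:GLM}
\E M(t)=\mu(t)+V_t/N+o(1/N),
\end{equation}
and called $\mu(t)+V_t/N$ the \emph{refined} mean field approximation.

In \eqref{eq:GLM}, the model and the time are fixed while $N$ grows. In applications $N$ is given, and one needs to know for how many rounds the approximation can be trusted. The experiments in \cite[Section~7]{GLM} show that the refinement can fail after a few rounds. The role of the number $n$ of local states is not quantified either, although a footnote of \cite{GLM} suggests an extension to infinitely many states. We show that these two questions are linked, and we answer them together.

\paragraph*{Contributions}
We study models in which each object reads its own state and those of $d-1$ random partners. All four examples of \cite{GLM} have this form. No stability is assumed. Let $b=\lceil\log_2n\rceil$ be the number of bits in a local state, and put
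\begin{equation}\label{eq:R}
R(n,t)=d^t\sum_{j=1}^{\min\{t,b\}}\lambda_j,\qquad
\lambda_j=\min\Big\{d^{t-j},\frac{b}{j+\ln b}\Big\}.
\end{equation}
For $n,t\ge2$, and up to factors that depend only on $d$, we prove that the largest possible $\ell^1$ norm of $V_t$ is $R(n,t)$, and that the largest possible bias is $\min\{1,R(n,t)/N\}$. For large $n$ and $t\ge b$, the latter is
\[
\min\Big\{1,\ \frac{d^t\,\log n\,\log\log n}{N}\Big\}.
\]
The refinement essentially squares this error. Its bias is $O(t^4R^2/N^2)$, and for large $n$, $t\ge3$ and $N\ge R$ only the factor $t^4$ could be improved.

The usual argument for such models requires that no object occur twice among the ancestors of a given object. It stops after $\frac12\log_dN$ rounds. Our bounds show that, with a fixed or polynomial number of states, both approximations last asymptotically twice as long. They also show that this is the limit. For every $k$ and large $n$, we construct models in which the mean field value of an observable and its first $k$ corrections all vanish, while its true value has order one as soon as $R\ge N$ and $t\ge k+2$.

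\paragraph*{Related work}
The refined approximation was introduced for continuous-time models in \cite{GVH}. It was extended to second order in \cite{GBT} and to heterogeneous objects in \cite{AG}. These works do not determine the worst-case growth of the constants. Counting repeated ancestors is a classical method \cite{GM,RRS}, and here it gives $O(d^{2t}/N)$. If all rows of the transition matrix are equal, the comparisons of sampling with and without replacement in \cite{DF,Stam} give $O(nd^t/N)$ and $O(\sqrt n\,d^t/N)$. See \cite{JGK} for recent work on these comparisons.

The closest ideas come from cryptography. Jaeger and Tessaro \cite{JT} asked how well an algorithm with $S$ bits of memory can distinguish a stream of $L$ draws from $N$ items with replacement from one without. Dinur \cite{Dinur} bounded the advantage by $O(LS\log L/N)$. For equal rows, a depth-first evaluation of the tree of ancestors then suggests a bias of roughly $t^2d^tb/N$. Our level-by-level comparison in Lemma~\ref{lem:step} follows his hybrid argument. We treat arbitrary rows, find the exact contribution $\lambda_j$ of each level, show that one time-homogeneous rule collects all these contributions at once, and bound the error that remains after refinement. The examples use two devices from streaming algorithms: keeping the smallest hash values \cite{Broder}, and random signs \cite{AMS}.

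\paragraph*{Outline}
Section~\ref{sec:prelim} defines the model. Section~\ref{sec:main} states the results and proves the upper bounds. Sections~\ref{sec:rumour}, \ref{sec:tag} and~\ref{sec:product} present three examples, which prove the lower bounds. Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}
We write $[n]=\{1,\dots,n\}$. The norm $\|\cdot\|$ of a vector, matrix, tensor or signed measure is the sum of the absolute values of its entries, so that $\|x\otimes y\|=\|x\|\|y\|$. For a vector $p$ and a function $f$, we put $p(f)=\sum_xp_xf(x)$.

The integer $d\ge2$ is fixed. We write $x\lesssim y$ or $x=O(y)$ when $x$ is bounded by $Cy$, with $C$ depending only on $d$ unless we say otherwise. We write $x\asymp y$ if $x\lesssim y\lesssim x$. We use the standard properties of mutual information $\mathcal I$ and relative entropy $\mathrm{KL}$, in natural units, including
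$\frac12\|q-p\|^2\le\mathrm{KL}(q|p)\le\chi^2(q|p)$.

\subsection{Synchronous Sampling Model}
A \emph{rule} is a Markov kernel $Q$ from $[n]^d$ to $[n]$. At each step, every object draws $d-1$ \emph{partners} uniformly from $[N]$, with replacement and possibly including itself. It then draws its new state from $Q(x_1,\dots,x_d;\cdot)$, where $x_1$ is its own state and $x_2,\dots,x_d$ are those of its partners. All draws are independent. This is the model of \cite{GLM} with
\[
\mathbf K_{xy}(m)=\sum_{x_2,\dots,x_d}m_{x_2}\cdots m_{x_d}\,Q(x,x_2,\dots,x_d;y).
\]
The case $d=2$ consists of all affine $\mathbf K$. The majority model of \cite{GLM} has $d=3$, and the other three examples there have $d=2$.

Let $X(t)\in[n]^N$ be the configuration and $M(t)$ its occupancy measure. We always take $X(0)$ deterministic. Put $\Phi(m)=m\mathbf K(m)=m^{\otimes d}Q$, let $\Phi_t$ be its $t$-th iterate, and let $\mu(t)=\Phi_t(M(0))$. Thus $\Phi_t(m)$ is the law of the root of a $d$-ary tree of depth $t$ whose leaves are independent with law $m$ and whose internal nodes apply $Q$.

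Given $M(t)=m$, the vector $M(t+1)$ has mean $\Phi(m)$ and covariance $\Gamma(m)/N$, where
$\Gamma(m)=\operatorname{diag}\Phi(m)-\sum_xm_x\mathbf K_{x\cdot}(m)^{\otimes2}$.
By \cite[Theorem~1]{GLM}, \eqref{eq:GLM} holds for fixed $Q$, $t$ and $M(0)$, with $V_0=0$, $W_0=0$ and
\begin{equation}\label{eq:VW}
V_{t+1}=A_tV_t+\tfrac12B_t\cdot W_t,\qquad W_{t+1}=\Gamma(\mu(t))+A_tW_tA_t^T.
\end{equation}
Here $A_t=D\Phi(\mu(t))$ and $B_t=D^2\Phi(\mu(t))$. We study
\begin{align*}
e_0(N,n,t)&=\sup\|\E M(t)-\mu(t)\|,\\
e_1(N,n,t)&=\sup\|\E M(t)-\mu(t)-V_t/N\|,
\end{align*}
where the suprema run over all rules with at most $n$ states and all $X(0)$.

\section{Worst-Case Accuracy Theorems}\label{sec:main}

\subsection{First Main Result: Classical Approximation}

\begin{theorem}\label{th:one}
For all $N\ge1$, $n\ge2$ and $t\ge2$,
\[
e_0(N,n,t)\asymp\min\Big\{1,\frac{R(n,t)}N\Big\}
\qquad\text{and}\qquad
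\sup_{Q,\,\mu(0)}\|V_t\|\asymp R(n,t).
\]
Both lower bounds hold with all objects starting in the same state.
\end{theorem}

We record some consequences of \eqref{eq:R}. The sequence $\lambda_j$ is non-increasing and $\lambda_1\ge1$. Moreover,
\[
d^t\le R(n,t)\lesssim d^t\min\{d^t,b\ln(2b)\},\qquad R(n,t+1)\ge dR(n,t),
\]
and $R(n,t)\asymp d^tb\ln(2b)$ when $t\ge b$.

\begin{coro}\label{cor:horizon}
Let $n\ge2$, $t\ge2$ and $\tau=\min\{s\ge1:R(n,s)\ge N\}$.
\begin{itemize}
\item[(i)] If $t<\tau$, then $e_0+e_1\lesssim d^{t-\tau}$.
\item[(ii)] If $t\ge\tau$, then $e_0\gtrsim1$ and $e_1+2\gtrsim d^{t-\tau}$.
\end{itemize}
\end{coro}

This follows from Theorem~\ref{th:one}, the growth of $R$ in $t$, and the triangle inequality. Evaluating \eqref{eq:R} gives the following horizons as $N\to\infty$. They are exact up to an additive constant, which depends on $d$ and on the fixed parameter of the row.
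\[
\begin{array}{l|l}
\text{number of states}&\tau\\\hline
n\text{ fixed}&\log_dN\\
n=N&\log_dN-\log_d\ln N-\log_d\ln\ln N\\
b=\lceil N^\alpha\rceil,\ 0<\alpha<1/2\text{ fixed}&(1-\alpha)\log_dN\\
b\ge\sqrt N\ln N&\frac12\log_dN
\end{array}
\]

\subsection{Second Main Result: Refined Approximation}

Put $\lambda=\min\{b,d^t\}$. Since $x/(1+\ln x)$ increases on $[1,\infty)$, we have $\lambda_1\gtrsim\lambda/t$. Therefore
\begin{equation}\label{eq:compare}
R(n,t)\le t\,d^t\lambda\lesssim t^2R(n,t).
\end{equation}

\begin{theorem}\label{th:two}
\begin{itemize}
\item[(i)] For all $N\ge1$, $n\ge2$ and $t\ge2$,
\[
e_1(N,n,t)\lesssim\Big(\frac{t\,d^t\lambda}N\Big)^2\lesssim t^4\Big(\frac{R(n,t)}N\Big)^2.
\]
\item[(ii)] For every $k\ge1$ there are $n_k$ and $c_k>0$, depending only on $d$ and $k$, with the following property. Let $n\ge n_k$, $t\ge k+2$ and $N\ge1$. There are a rule with at most $n$ states, a common initial state and a function $f$ with values in $\{-1,0,1\}$ such that
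\[
\E M(t)(f)\ge c_k\min\{1,R(n,t)/N\}^{k+1},
\]
whereas, for the same rule and $N'$ objects, $(N')^{k+1}\E M(t)(f)$ stays bounded as $N'\to\infty$.
\end{itemize}
\end{theorem}

In (ii), the terms of order $0,\dots,k$ in the expansion of $\E M(t)(f)$ in the inverse population size all vanish. The lower bound is therefore a lower bound on the error of the refinement of order $k$. In particular, for $n\ge n_1$ and $t\ge3$,
\[
\min\{1,R/N\}^2\lesssim e_1\lesssim t^4(R/N)^2.
\]
The proofs also give a uniform bound for nonlinear performance indicators.

\begin{coro}\label{cor:h}
Let $n,t\ge2$, and let $h$ be a $C^2$ function whose first and second partial derivatives are bounded by $1$ on the simplex. Then
$|\E h(M(t))-h(\mu(t))|\lesssim d^tb\ln(2b)/N$.
\end{coro}

\subsection{Proofs}

We prove the upper bounds here. The lower bounds are proved with the examples.

\subsubsection{Upper bounds in Theorem~\ref{th:one}}

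The idea is that two branches of the tree of ancestors can only notice a common ancestor through the $b$ bits that each passes upwards.

Let $\xi_1,\dots,\xi_N$ be independent, with laws $p_1,\dots,p_N$ on a finite set. Let $I=(I_1,\dots,I_\ell)$ be uniform on $[N]^\ell$ and independent of $\xi$. We write $i\in I$ if $i$ is an entry of $I$, and put $\rho=\ell/N$. We call $(I_u,\xi_{I_u})_{u\le\ell}$ an \emph{$\ell$-sample}. An \emph{$\ell$-summary} is a function of an $\ell$-sample and of independent randomness.

\begin{lemma}\label{lem:query}
Let $Y$ be an $\ell$-summary with at most $e^\beta$ values, and let $q_{iy}$ be the law of $\xi_i$ given $Y=y$. For every $\kappa\ge e^2$ there are laws $q'_{iy}$ such that
\[
\sum_i\E\|q_{iY}-q'_{iY}\|\le\frac{8\beta}{\ln\kappa},\qquad
\sum_i\E\chi^2(q'_{iY}|p_i)\le2\kappa^2\rho\beta.
\]
\end{lemma}

\begin{proof}
The convex function $\phi(x)=x\ln x-x+1\ge0$ satisfies
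\begin{equation}\label{eq:phi}
x\one_{x>\kappa}\le2\phi(x)/\ln\kappa,\qquad (x\wedge\kappa-1)^2\le2\kappa\phi(x).
\end{equation}
The second inequality holds because $\phi''\ge1/\kappa$ on $(0,\kappa]$ and $\phi$ increases after $1$. Define
\[
f_i(x)=\frac{\Pb[\xi_i=x\mid Y,I]}{p_i(x)},\qquad
w_i=\frac N\ell\sum_{u\le\ell}\Pb[I_u=i\mid Y].
\]
Then $f_i=1$ if $i\notin I$, and $\Pb[i\in I\mid Y]\le\rho w_i$. Mutual information is superadditive over independent variables. Together with the convexity of $\phi$, this gives
\begin{align*}
\sum_i\E\,p_i(\phi(f_i))&=\sum_i\mathcal I(\xi_i;Y\mid I)\le\beta,\\
\rho\sum_i\E\phi(w_i)&\le\sum_u\mathcal I(I_u;Y)\le\beta.
\end{align*}
Let $g_i=\one_{w_i\le\kappa}\,(f_i\wedge\kappa-p_i(f_i\wedge\kappa))$, and let $q'_{iY}$ have density $1+\E[g_i\mid Y]$ with respect to $p_i$. This is a law, since $g_i\ge-1$ and $p_i(g_i)=0$. The density of $q_{iY}$ is $\E[f_i\mid Y]$, and
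\[
p_i(|f_i-1-g_i|)\le2p_i(f_i\one_{f_i>\kappa})+2\,\one_{i\in I}\one_{w_i>\kappa}.
\]
Taking expectations, summing and using \eqref{eq:phi} gives the first bound. Next, $g_i=0$ unless $i\in I$ and $w_i\le\kappa$. By Cauchy--Schwarz and \eqref{eq:phi},
\[
\chi^2(q'_{iY}|p_i)\le\kappa\rho\,\E[p_i(g_i^2)\mid Y]\le2\kappa^2\rho\,\E[p_i(\phi(f_i))\mid Y].
\]
This gives the second bound.
\end{proof}

\begin{lemma}\label{lem:decouple}
Let $Y$ be an $\ell$-summary with at most $e^\beta$ values, where $\beta\ge1$. Let $S$ be another $\ell$-sample of the same $\xi$, with independent indices $I'$. Let $P$ be the law of $(Y,S)$ and $P_0$ the product of its marginals. For every $J\ge1$,
\[
\|P^{\otimes J}-P_0^{\otimes J}\|\lesssim
\frac{J\ell}N\min\Big\{\ell,\ \sqrt{\frac{e^\beta}J},\ \frac\beta{\ln(eJ\beta)}\Big\}.
\]
\end{lemma}

\begin{proof}
\emph{First bound.} The lists $I$ and $I'$ intersect with probability at most $\ell^2/N$. Given disjoint lists, $Y$ and $S$ are independent. Hence $\|P-P_0\|\le2\ell^2/N$, and we sum over the $J$ copies.

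\emph{Second bound.} Let $\varphi^I=\Pb[Y=y\mid\xi,I]$, and let $\varphi$ be its average over $I$. Write $\varphi=\sum_{T\subset[N]}\varphi_T$ for the orthogonal Hoeffding decomposition in $\xi$. A non-empty $T$ is contained in $I$ with probability at most $\rho$, and otherwise $\varphi^I_T=0$. By Cauchy--Schwarz, $\E\varphi_T^2\le\rho\,\E(\varphi_T^I)^2$. Since $\Pb[Y=y\mid S]=\sum_{T\subset I'}\varphi_T$,
\[
\operatorname{var}\Pb[Y=y\mid S]\le\rho\sum_{T\ne\emptyset}\E\varphi_T^2\le\rho^2\E(\varphi^I)^2\le\rho^2\Pb[Y=y].
\]
Thus $\chi^2(P|P_0)\le e^\beta\rho^2$. Additivity of relative entropy and Pinsker's inequality finish this case.

\emph{Third bound.} Generate the $J$ summaries first. They have the same law under both measures. Then generate the $J\ell$ entries of the samples one at a time. Let $k_a$ and $k_a^0$ be the laws of the $a$-th entry given the past, under $P^{\otimes J}$ and $P_0^{\otimes J}$ respectively.

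Condition on the earlier entries of the current sample. The $\xi_i$ remain independent, with laws $\tilde p_i$ that are point masses for the indices already seen, and $Y$ remains an $\ell$-summary. With $q_{iY}$ computed under this conditioning, $k_a(i,x)=q_{iY}(x)/N$ and $k_a^0(i,x)=\tilde p_i(x)/N$. Lemma~\ref{lem:query} therefore gives kernels $k'_a$ such that, under $P^{\otimes J}$,
\[
\sum_a\E\|k_a-k'_a\|\le\epsilon_1:=\frac{8\rho J\beta}{\ln\kappa},\qquad
\sum_a\E\chi^2(k'_a|k_a^0)\le\epsilon_2:=2\kappa^2\rho^2J\beta.
\]

Build two sequences $\omega$ and $\omega'$ that begin with the same summaries. While they agree, draw their next entries from a maximal coupling of $k_a$ and $k'_a$. After the first disagreement, continue $\omega$ with the kernels $k_a$ and $\omega'$ with the kernels $k_a^0$. Then $\omega$ has law $P^{\otimes J}$, and $\Pb[\omega\ne\omega']\le\epsilon_1/2$. By the chain rule and convexity of relative entropy,
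\[
\mathrm{KL}(\operatorname{law}(\omega')|P_0^{\otimes J})\le
\sum_a\E\big[\one_{\text{agreement before }a}\,\mathrm{KL}(k'_a|k^0_a)\big]\le\epsilon_2.
\]
So $\|P^{\otimes J}-P_0^{\otimes J}\|\le\epsilon_1+\sqrt{2\epsilon_2}$. Take $\kappa=e^2(J\beta)^{1/4}$.
\end{proof}

\begin{lemma}\label{lem:step}
Let $\hat p$ be the occupancy measure of independent variables $\xi_1,\dots,\xi_N\in[n]$. For $0\le r\le t$,
\[
\|\E\Phi_r(\hat p)-\Phi_r(\E\hat p)\|\lesssim d^{r-t}R(n,t)/N.
\]
\end{lemma}

\begin{proof}
With $\pi_s=\E\Phi_s(\hat p)$, the difference equals
\[
\sum_{j=1}^r\big(\Phi_{j-1}(\pi_{r-j+1})-\Phi_j(\pi_{r-j})\big).
\]
Fix $j$, and put $s=r-j$, $J=d^{j-1}$ and
\[
\Pi_c=\E[\Phi_s(\hat p)^{\otimes c}]\otimes\pi_s^{\otimes(d-c)}\qquad(1\le c\le d).
\]
The two measures in the $j$-th term are the images of $\Pi_d^{\otimes J}$ and $\Pi_1^{\otimes J}$ under one Markov kernel, the tree of depth $j$.

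Given $\xi$, a variable with law $\Phi_s(\hat p)$ is obtained by feeding a $d^s$-sample to a tree of depth $s$. To compare $\Pi_{c+1}$ with $\Pi_c$, let $Y$ consist of $c$ such variables and compute one more from $S$. Lemma~\ref{lem:decouple} applies with $\ell=d^{s+1}$ and $\beta=db$. After summing over $c<d$, the norm of the $j$-th term is
\[
\lesssim\frac{d^r}N\min\{\lambda_j,\ e^{db/2}d^{-j/2}\}.
\]
Since $\lambda_j$ is non-increasing, the minima with $j\le2db$ add up to at most $2d\,d^{-t}R(n,t)$. Those with $j>2db$ add up to $O(1)$, because $e^{1/2}<2$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{th:one}]
We have
\[
\E M(t)-\mu(t)=\sum_{s=1}^t\E\big[\Phi_{t-s}(M(s))-\Phi_{t-s}(\Phi(M(s-1)))\big].
\]
Given $X(s-1)$, the states $X_i(s)$ are independent. Lemma~\ref{lem:step} and a geometric sum give $e_0\lesssim R/N$. Also $e_0\le2$. Letting $N\to\infty$ in \eqref{eq:GLM} gives $\|V_t\|\lesssim R$ for rational $\mu(0)$, and continuity gives it for all $\mu(0)$.
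\end{proof}

\subsubsection{Proof of Theorem~\ref{th:two}(i)}

We need to bound the third and higher central moment tensors of $M(s)$ with only a logarithmic dependence on $n$. The main point is that a conditional covariance can itself be written as a small average of functions of few objects.

A tensor-valued function $u$ of $z=(z_1,\dots,z_N)$ is an \emph{$\ell$-average} if
\[
u=\avg_{I\in[N]^\ell}F_I,
\]
where $F_I$ depends only on $(z_i)_{i\in I}$. It is \emph{bounded by $a$} if $\|F_I\|\le a$ everywhere. An $\ell$-average is also an $\ell'$-average for $\ell'\ge\ell$. Under tensor products, lengths add and bounds multiply. Below, all lengths are $O(d^t)$ and all tensors have at most $n^{2d}$ entries.

When the $z_i$ are independent, let $\E_i$ denote expectation given $z_1,\dots,z_i$, and let $\Delta_i=\E_i-\E_{i-1}$. The operator $\E_i$ preserves $\ell$-averages and their bounds. Any $F$ that depends on $O(d^t)$ coordinates satisfies
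\begin{equation}\label{eq:cotype}
\sum_i\E\|\Delta_iF\|^2\lesssim\lambda\,\E\|F\|^2.
\end{equation}
With $d^t$ in place of $\lambda$, this holds because only $O(d^t)$ terms are non-zero. With $b$ in place of $\lambda$, it is Pisier's martingale cotype argument \cite{Pisier}. For $1<p\le2$, the function $\frac12\|x\|_p^2$ is $(p-1)$-strongly convex for the norm $\|\cdot\|_p$ \cite{BCL}. Hence
\[
(p-1)\E\|\Delta_iF\|_p^2\le\E\|\E_iF\|_p^2-\E\|\E_{i-1}F\|_p^2.
\]
Sum over $i$ and take $p=1+1/(2db)$, for which $\|x\|_p\le\|x\|\le2\|x\|_p$.

\begin{lemma}\label{lem:incr}
Let $u=\avg F_I$ be an $\ell$-average of independent variables, with $\E\|F_I\|^2\le a^2$ for all $I$. Then $\sum_i\E\|\Delta_iu\|^2\lesssim a^2\ell\lambda/N$. If $u$ is bounded by $a$, then also $\|\Delta_iu\|\le2a\ell/N$.
\end{lemma}

\begin{proof}
We have $\Delta_iu=\avg_I\one_{i\in I}\Delta_iF_I$, which gives the second claim. By Cauchy--Schwarz, $\|\Delta_iu\|^2\le(\ell/N)\avg_I\|\Delta_iF_I\|^2$. Now apply \eqref{eq:cotype}.
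\end{proof}

\begin{lemma}\label{lem:bracket}
Let $u=\avg F_I$, $v=\avg G_I$ and $T_i=\avg T_{i,I}$, for $i\in[N]$, be $\ell$-averages of independent variables, all bounded by $1$. Then
\[
H=\sum_iT_i\otimes\E_{i-1}[\Delta_iu\otimes\Delta_iv]
\]
is a $3\ell$-average $\avg H_{\mathbf I}$, with $\E\|H_{\mathbf I}\|^2\lesssim(\ell\lambda/N)^2$ for all $\mathbf I$. Moreover, $H_{\mathbf I}$ is built only from those $F_I,G_I,T_{i,I}$ for which every entry of $I$ occurs in $\mathbf I$.
\end{lemma}

\begin{proof}
Expanding the averages gives
\[
H=\avg_{I,I',I''}\sum_iT_{i,I''}\otimes\E_{i-1}[\Delta_iF_I\otimes\Delta_iG_{I'}].
\]
Inside $\E_{i-1}$, split according to whether $\|\Delta_iG_{I'}\|\le\|\Delta_iF_I\|$. We treat the part where this holds. The other part is handled by exchanging the roles of $I$ and $I'$.

Call the resulting summand $\psi_i(I,I',I'')$. It vanishes unless $i\in I$ and $i\in I'$, and its norm is at most $s_i=\E_{i-1}\|\Delta_iF_I\|^2$. Let $I'[k,i]$ be $I'$ with its $k$-th entry replaced by $i$, and let $\#_i$ count the occurrences of $i$ in a list. Then $\avg\sum_i\psi_i$ is the average over $\mathbf I=(I,I',I'')$ of
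\[
\frac1N\sum_{i\in I}\sum_{k=1}^\ell\frac{\psi_i(I,I'[k,i],I'')}{\#_i(I'[k,i])}.
\]
This expression involves only entries of $\mathbf I$, and its norm is at most $(\ell/N)\sum_is_i$. By \eqref{eq:cotype} applied conditionally, $\E_{i-1}\sum_{k\ge i}s_k\lesssim\lambda$. Since $s_i$ is a function of $z_1,\dots,z_{i-1}$,
\[
\E\Big(\sum_is_i\Big)^2\le2\sum_i\E\Big[s_i\,\E_{i-1}\sum_{k\ge i}s_k\Big]\lesssim\lambda^2.\qedhere
\]
\end{proof}

Let $\cP$ be the transition operator of the chain $X$.

\begin{lemma}\label{lem:prop}
Let $u$ be an $\ell$-average on $[n]^N$ bounded by $1$. Then $\cP u$ is a $d\ell$-average bounded by $1$, and $\cP(u\otimes u)-\cP u\otimes\cP u$ is a $6d\ell$-average bounded by $O(\ell\lambda/N)$.
\end{lemma}

\begin{proof}
Attach $d-1$ further uniform indices to each entry of $I$. Each object in $I$ takes as partners the indices attached to its first occurrence. Averaging over the draws from $Q$ gives the first claim.

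For the second claim, give each object two independent candidates $\xi_i^0,\xi_i^1$ for its next state, each drawn with its own partners. Let $\sigma$ be uniform on $\{0,1\}^N$. The configurations $\xi^\sigma=(\xi_i^{\sigma_i})_i$ and $\xi^{1-\sigma}$ are independent copies of the next configuration. The covariance is therefore $2\E[\tilde u\otimes\tilde v]$, where
\[
\tilde u=u(\xi^\sigma),\qquad\tilde v=\tfrac12\big(u(\xi^\sigma)-u(\xi^{1-\sigma})\big).
\]
For fixed candidates, these are $\ell$-averages in $\sigma$ bounded by $1$, and $\E_\sigma\tilde v=0$. Lemma~\ref{lem:bracket} with $T_i=1$ gives $\E_\sigma[\tilde u\otimes\tilde v]=\avg\E_\sigma H_{\mathbf I}$. Each $\E_\sigma H_{\mathbf I}$ has norm $O(\ell\lambda/N)$ and depends only on the candidates of the objects in $\mathbf I$. Generate these candidates as in the first claim, with $2(d-1)$ further indices per entry.
\end{proof}

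Put $\nu_s=\E M(s)$ and $\gamma_s=d^s\lambda/N$.

\begin{lemma}\label{lem:moments}
For $s\le t$, the norm of $\E(M(s)-\nu_s)^{\otimes k}$ is $O(\gamma_s)$ if $k=2$, and $O(\gamma_s^2)$ if $3\le k\le2d$.
\end{lemma}

\begin{proof}
Let $u$ be an $\ell$-average bounded by $a$, with $\ell d^r\lesssim d^t$. Reveal the states $X_i(r')$ one at a time, in order of time. At time $r'$, apply Lemma~\ref{lem:incr} to $\cP^{r-r'}u$, conditionally on $X(r'-1)$. By Lemma~\ref{lem:prop} and a geometric sum, the increments $\Delta$ of the Doob martingale of $u(X(r))$ satisfy
\begin{equation}\label{eq:doob}
\sum\E\|\Delta\|^2\lesssim a^2\ell\gamma_r.
\end{equation}
If $v$ is another such average, bounded by $a'$, then Cauchy--Schwarz gives
\begin{equation}\label{eq:cov}
\|\cov(u(X(r)),v(X(r)))\|\lesssim aa'\ell\gamma_r.
\end{equation}
The occupancy measure is a $1$-average bounded by $1$, so the case $k=2$ follows.

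Let $k\ge3$. Put $Y_r=\E[M(s)\mid X(r)]-\nu_s$, which is a $d^{s-r}$-average of $X(r)$ bounded by $2$, and put $Z_r=Y_r-Y_{r-1}$. Up to the order of the factors, $\E Y_r^{\otimes k}-\E Y_{r-1}^{\otimes k}$ is a sum of $O(1)$ terms
\[
\E[Y_{r-1}^{\otimes(k-c)}\otimes Z_r^{\otimes c}],\qquad2\le c\le k.
\]
Since $Y_0=0$, it suffices to bound each of them by $O(\gamma_s\gamma_{s-r})$.

\textbf{Case} $c=2$. By Lemma~\ref{lem:prop}, $Y_{r-1}^{\otimes(k-3)}\otimes\E[Z_r^{\otimes2}\mid X(r-1)]$ is an $O(d^{s-r})$-average of $X(r-1)$ bounded by $O(\gamma_{s-r})$. The term is the covariance of this average with the centred variable $Y_{r-1}$, so \eqref{eq:cov} applies.

\textbf{Case} $c\ge3$. Condition on $X(r-1)$. Then $Z=Z_r$ is a centred $d^{s-r}$-average of independent variables, bounded by $4$. It is enough to show $\|\E Z^{\otimes c}\|\lesssim\gamma_{s-r}^2$. Expanding along the coordinates gives, up to the order of the factors, $O(1)$ sums
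\[
\sum_i\E\big[(\E_{i-1}Z)^{\otimes(c-c')}\otimes(\Delta_iZ)^{\otimes c'}\big],\qquad2\le c'\le c.
\]
For $c'\ge3$, the two claims of Lemma~\ref{lem:incr} bound the sum by $O(\gamma_{s-r}^2)$. For $c'=2$, the sum equals $\E[Z\otimes H]$, where $H$ is defined as in Lemma~\ref{lem:bracket} with $u=v=Z$ and $T_i=(\E_{i-1}Z)^{\otimes(c-3)}$. Since $Z$ is centred, Lemmas~\ref{lem:incr} and~\ref{lem:bracket} give
\[
\|\E[Z\otimes H]\|\le\Big(\sum_i\E\|\Delta_iZ\|^2\Big)^{1/2}\Big(\sum_i\E\|\Delta_iH\|^2\Big)^{1/2}
\lesssim\gamma_{s-r}^{1/2}\,\gamma_{s-r}^{3/2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:two}(i)]
If $\gamma_t>1$, the claim follows from $\|V_t\|\lesssim R$ and \eqref{eq:compare}. Assume $\gamma_t\le1$.

The maps $\Phi$ and $\Gamma$ are signed sums of at most two maps $m\mapsto m^{\otimes k}Q'$, with $Q'$ a Markov kernel and $k<2d$. On the simplex, their derivatives therefore act on tensors with norm $O(1)$, and $D\Phi$ acts with norm at most $d$. Let $C_s$ be the covariance matrix of $M(s)$. We have
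\[
\nu_{s+1}=\E\Phi(M(s)),\qquad C_{s+1}=\E\Gamma(M(s))/N+\cov\Phi(M(s)).
\]
Expand these polynomials around $\nu_s$. Lemma~\ref{lem:moments} and $1/N\le\gamma_s$ give
\begin{align*}
\nu_{s+1}&=\Phi(\nu_s)+\tfrac12D^2\Phi(\nu_s)\cdot C_s+O(\gamma_s^2),\\
C_{s+1}&=\Gamma(\nu_s)/N+D\Phi(\nu_s)\,C_s\,D\Phi(\nu_s)^T+O(\gamma_s^2).
\end{align*}
The first line gives $\|\nu_{s+1}-\mu(s+1)\|\le d\|\nu_s-\mu(s)\|+O(\gamma_s)$. Hence $\|\nu_s-\mu(s)\|\lesssim s\gamma_s$.

Let $x_s=\|C_s-W_s/N\|$ and $y_s=\|\nu_s-\mu(s)-V_s/N\|$. Expanding around $\mu(s)$ and subtracting \eqref{eq:VW}, we obtain
\begin{align*}
x_{s+1}&\le d^2x_s+O((s+1)\gamma_s^2),\\
y_{s+1}&\le d\,y_s+O(x_s+(s+1)^2\gamma_s^2).
\end{align*}
Since $x_0=y_0=0$ and $\gamma_{s+1}=d\gamma_s$, we get $x_s\lesssim s^2\gamma_s^2$ and then $y_t\lesssim t^2\gamma_t^2$. The second inequality of the theorem is \eqref{eq:compare}.
\end{proof}

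\begin{proof}[Proof of Corollary~\ref{cor:h}]
The Doob martingale of $M(t)$ stays in the simplex. Taylor's formula at each increment and \eqref{eq:doob} give $|\E h(M(t))-h(\nu_t)|\lesssim\gamma_t$. Moreover, $|h(\nu_t)-h(\mu(t))|\le e_0$.
\end{proof}

\section{Lower Bound for a Two-State Rumour Model}\label{sec:rumour}

The first example settles the case of bounded $n$. We begin with a construction that all three examples use.

\subsection{The tree of ancestors}\label{ssec:tree}
Let $t\ge2$ and $L=d^{t-1}$. Take a $d$-ary tree of depth $t-1$, with the root at time $t$ and the $L$ leaves at time $1$. The root carries a uniformly chosen object. The first child of a node carries the same object, and the other children carry its partners at that step. The state of the root has law $\E M(t)$.

We generate these objects as follows. The root and every node that is not a first child receive independent uniform \emph{proposals} in $[N]$. A first child inherits the proposal of its parent. The proposals at any one depth are then independent and uniform. The root carries its proposal. Call a node \emph{original} if it is the leftmost node of its depth that carries its object. The children of an original node carry their proposals. The children of any other node copy those of the original node with the same object. This produces the correct law.

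The parent of an original node is original, so every original node carries its proposal. Call a leaf \emph{clean} if none of its strict ancestors shares its proposal with another node of the same depth. By induction from the root, the strict ancestors of a clean leaf are original. Hence a clean leaf carries its proposal.

\subsection{Computation of the bias}
The states are $0$ and $1$, and all objects start in $0$. An object moves to $1$ if one of its $d$ inputs is $1$. Otherwise it moves to $1$ with probability $\delta=1/(4L)$.

Let $D_0\le2L$ be the number of nodes of the tree, and $D$ the number of distinct (object, time) pairs in it. Then $\mu_0(t)=(1-\delta)^{D_0}\ge1/2$ and $\E M_0(t)=\E(1-\delta)^D$. Every object at a leaf is the proposal of some leaf, so $D_0-D$ is at least $L$ minus the number of distinct leaf proposals. Therefore
\[
\E M_0(t)-\mu_0(t)\ge\frac\delta2\,\E[D_0-D]\ge\frac\delta2\sum_{k=0}^{L-1}\big(1-(1-1/N)^k\big)\gtrsim\min\{1,L/N\}.
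\]
The rule does not depend on $N$, so \eqref{eq:GLM} gives $\|V_t\|\gtrsim d^t$. This proves the lower bounds of Theorem~\ref{th:one} whenever $n$ is bounded in terms of $d$.

\section{Lower Bound for a Signed Tag Model}\label{sec:tag}

In the second example, objects pass on random tags and raise a flag when a tag reaches them twice. Close to the leaves there are many places where two tags can agree by accident, so tags need many bits. Close to the root, fewer bits suffice and more tags fit in a state. This is the origin of the sum in \eqref{eq:R}. The rule makes this trade-off without a clock, which matters because $t$ may be much larger than $n$.

\subsection{Description of the model}
Assume $n\ge n_0$, where $n_0$ is large in terms of $d$. Put $\Lambda=(n-4)/2\ge2^{b-3}$ and
\[
\delta=\frac1{30db^2L},\quad
\ell_j=d^{t-1-j},\quad
s_j=\Big\lfloor\frac{b-3}{\log_2(6b^3d^j)}\Big\rfloor,\quad
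\theta_j=3b^2d^j\min\{s_j,\ell_j\}.
\]
Let $\mathcal J=\{1\le j\le t-1:s_j\ge1\}$ and $U=\max_{j\in\mathcal J}\theta_j$. For $j\in\mathcal J$,
\begin{equation}\label{eq:param}
(2\theta_j)^{s_j}\le\Lambda,\qquad\theta_j\delta=\frac{\min\{s_j,\ell_j\}}{10d\ell_j}.
\end{equation}
In particular $2U\le\Lambda$ and $U\delta\le1$. The set $\mathcal J$ contains every $j\le\min\{t-1,b/(2\log_2d)\}$, and $\min\{s_j,\ell_j\}\gtrsim\lambda_j$ on $\mathcal J$. Since $\lambda_j$ is non-increasing,
\begin{equation}\label{eq:total}
L\sum_{j\in\mathcal J}\min\{s_j,\ell_j\}\gtrsim R(n,t).
\end{equation}

A \emph{tag} is a positive integer. A set $S$ of tags is \emph{admissible} if it is empty or $(2\max S)^{|S|}\le\Lambda$. The states are an initial state $*$, two \emph{flags} $+$ and $-$, and the admissible sets with a sign attached to each tag. There are at most $\Lambda/k!$ signed admissible sets of size $k\ge1$. Hence there are at most $2\Lambda+4=n$ states.

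All objects start in $*$. An object applies the first clause that fits. Its own state is its first input, and a partner in state $*$ is read as the empty set.
\begin{enumerate}
\item In state $*$, it draws each tag $x\in[U]$ with probability $\delta$, and no tag otherwise. It stores the result with a fair random sign.
\item If some input is a flag, it adopts the first such flag.
\item If some tag occurs in two inputs, it takes the smallest such tag and the first two inputs that contain it. It moves to the flag given by the product of the two signs.
\item It takes the union of its inputs and deletes the largest tags until the set is admissible.
\end{enumerate}

The last clause replaces a set $S$ by $T(S)=\{x\in S:(2x)^{|S\cap[x]|}\le\Lambda\}$. If $S=\bigcup_cS_c$, then $T(S)\cap S_c\subset T(S_c)$, so $T(S)\subset\bigcup_cT(S_c)\subset S$. Any set $S'$ between $T(S)$ and $S$ has $T(S')=T(S)$. Indeed, the element of $S'$ that follows $T(S)$ has the same rank as the first rejected element of $S$, and is at least as large. By induction, a node $w$ of the tree that holds no flag holds exactly the tags $T(S_w)$. Here $S_w$ is the set of tags drawn by the objects at the leaves below $w$.

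Each stored tag can be traced back to the object that drew it, which we call its \emph{owner}. A flag is \emph{true} if the two tags that created it had the same owner, and \emph{false} otherwise. Let $f$ equal $\pm1$ on the flags $\pm$ and $0$ elsewhere. The signs do not influence which tags are kept or matched. Averaging over them gives
\begin{equation}\label{eq:true}
\E M(t)(f)=\Pb[\text{the root holds a true flag}].
\end{equation}
A true flag requires two leaves with the same object. So \eqref{eq:true} tends to $0$ as $N\to\infty$, and $\mu(t)(f)=0$.

\subsection{Computation of the bias}

\begin{prop}\label{prop:tag}
Let $n\ge n_0$ and $t\ge2$. If $N\ge100L$, the model above satisfies $\E M(t)(f)\gtrsim\min\{1,R(n,t)/N\}$. For smaller $N$, the same bound holds at time $t$ for the model built from suitable parameters $n'\le n$ and $t'\le t$.
\end{prop}

\begin{proof}
Let $N\ge100L$. For $j\in\mathcal J$, choose a node $w$ of depth $j-1$, a leaf $u$ in the subtree of its first child, and a leaf $v$ in the subtree of its last child. We require that $v$ is itself a last child. There are at least $L\ell_j/d^2$ such pairs $(u,v)$.

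Let $E_{uv}$ be the event that $u$ and $v$ have the same proposal $o$, and that $o$ draws a tag in $[\theta_j]$. Its probability is $\theta_j\delta/N\le1/100$. By \eqref{eq:param} and \eqref{eq:total}, these probabilities add up to $\gtrsim R/N$. Discarding some pairs if needed, we may assume that their sum $\Sigma$ satisfies
\[
\min\{1,R/N\}\lesssim\Sigma\le1/10.
\]

Condition on $E_{uv}$. The proposals of the nodes other than $v$ keep their joint law. Given all proposals, the objects other than $o$ draw their tags independently, with the original law. Let $x_i$ be the tag of object $i$. We bound the conditional probabilities of four bad events.

(a) \emph{One of $u,v$ is not clean.} The probability is at most $2\sum_{a<t-1}d^a/N\le2L/N$.

(b) \emph{Another event $E_{u'v'}$ of the family occurs.} A pair disjoint from $\{u,v\}$ contributes at most $\Pb[E_{u'v'}]+N^{-2}$. There are at most $2L$ other pairs, and each contributes at most $1/N$. The total is at most $\Sigma+L^2/N^2+2L/N$.

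(c) \emph{At least $s_j$ objects other than $o$ at the leaves below $w$ have a tag in $[\theta_j]$.} Their expected number is at most $d\ell_j\theta_j\delta\le s_j/10$. The probability is therefore at most $1/10$.

(d) \emph{A false flag is created in the tree.} With probability at most $L\delta$, another object at a leaf draws $x_o$. Suppose that this does not happen, and that a false flag is created from two sibling nodes $c,c'$ of depth $a$, with owners $i\ne i'$. Then $i\ne o$ and
\[
x_i\in T(S_{c'}^{-i})\setminus\{x_o\},
\]
where $S_{c'}^{-i}$ is the set of tags drawn by the objects other than $i$ at the leaves below $c'$. This holds because $i'$ also supplies the tag $x_i$, so that $S_{c'}^{-i}=S_{c'}$. Given the proposals, the displayed set is independent of $x_i$. Its expected size is at most $\min\{b,\ell_aU\delta\}\le\min\{b,2^{b-a}\}$. There are at most $dL$ choices of $(i,c')$ at each depth. The probability of (d) is therefore at most
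\[
L\delta\Big(1+d\sum_{a\ge1}\min\{b,2^{b-a}\}\Big)\le3db^2L\delta=1/10.
\]

The four bounds add up to less than $1/2$. Suppose that no bad event occurs. Then $u$ and $v$ both carry $o$, and $x_o$ has rank at most $s_j$ in $S_w$. By \eqref{eq:param}, $x_o\in T(S_w)$. Either a child of $w$ already holds a flag, or its first and last children both hold $x_o$. In both cases $w$ holds a flag, and so does the root. This flag is true, since (d) does not occur. Since (b) does not occur, the events obtained from different pairs are disjoint. By \eqref{eq:true}, $\E M(t)(f)\ge\Sigma/2$.

Now let $N<100L$. An object never changes its flag, so the probability in \eqref{eq:true} is non-decreasing in time. If $N\ge100d$, use the model for $n$ and for the largest $t'$ with $100d^{t'-1}\le N$. Then $R(n,t')\ge d^{t'}\gtrsim N$, and the first part gives a bias $\gtrsim1$. If $N<100d$, use the model for $n'=n_0$ and $t'=2$. With probability $\gtrsim1$, the root object draws a tag and then picks only itself as partner. This creates a true flag.
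\end{proof}

Since $\mu(t)(f)=0$, Proposition~\ref{prop:tag} gives $e_0\gtrsim\min\{1,R/N\}$. The model is the same for all large $N$, so \eqref{eq:GLM} gives $\|V_t\|\gtrsim R$. Together with Section~\ref{sec:rumour}, this completes the proof of Theorem~\ref{th:one}.

\section{Product Model: Accuracy versus Order of Refinement}\label{sec:product}

The last example multiplies $k+1$ flags. This removes the first $k$ correction terms and changes the horizon by only a bounded number of steps. In this section, constants may depend on $k$.

\begin{proof}[Proof of Theorem~\ref{th:two}(ii)]
Let $n'=\lfloor n^{1/(k+1)}/3\rfloor$ and $s=t-k\ge2$. For $n$ large we have $n'\ge n_0$ and $\log n'\gtrsim\log n$. The summands of $R(n',s)$ are then $\gtrsim\lambda_j$, and they cover a fixed fraction of the range in \eqref{eq:R}. Hence $R(n',s)\gtrsim R(n,t)$.

Take the model given by Proposition~\ref{prop:tag} for $(N,n',s)$. Each object runs $k+1$ copies of it, numbered $0,\dots,k$. The copies use the same partners, but independent tags and signs. Let $f_a$ be the value of the flag function in copy $a$. The object also stores registers $g_1,\dots,g_k\in\{-1,0,1\}$, initially $0$. With $g_0=f_0$, they are updated at each step by
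\[
g_a\ \leftarrow\ (\text{own }g_{a-1})\times(f_a\text{ of the first partner}).
\]
This is a rule with at most $(n')^{k+1}3^k\le n$ states. The observable is $g_k$.

Let $\psi_i(r)$ be the probability, given all partner draws, that object $i$ holds a true flag at time $r$ in a given copy. It depends only on the tree of ancestors of $(i,r)$, and it is non-decreasing in $r$. Let $o_0$ be a uniform object, and let $o_a$ be its first partner at step $s+a$. The copies are independent given the partners, so
\begin{equation}\label{eq:product}
\E M(t)(g_k)=\E\Big[\psi_{o_0}(s)\prod_{a=1}^k\psi_{o_a}(s+a-1)\Big].
\end{equation}
The objects $o_0,\dots,o_k$ are independent, uniform, and independent of the draws up to time $s$. By monotonicity, Jensen's inequality and Proposition~\ref{prop:tag},
\[
\E M(t)(g_k)\ge\E\Big(\frac1N\sum_i\psi_i(s)\Big)^{k+1}\gtrsim\min\{1,R(n,t)/N\}^{k+1}.
\]

Now keep the rule fixed and use $N'$ objects. The product in \eqref{eq:product} vanishes unless each of the $k+1$ trees has two leaves with the same object. Expose these trees in the order $a=0,\dots,k$. The root $o_a$ is a fresh uniform draw, because the earlier trees involve only earlier steps. The $a$-th tree has distinct leaves unless one of its fresh draws returns an object that has already been encountered. Given the earlier trees, this has probability at most $C/N'$, with $C$ depending only on $d$, $k$ and $t$. Hence $0\le\E M(t)(g_k)\le(C/N')^{k+1}$.
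\end{proof}

\section{Conclusion}\label{sec:concl}

For synchronous sampling models, the worst-case accuracy of mean field approximation is governed by the ratio $R(n,t)/N$. The refined approximation squares this ratio, up to a factor of at most $t^4$. For large $n$, no refinement of fixed order remains accurate for all rules once the ratio reaches one. The number of states enters only through the number of bits that an object can store.

We have not closed the factor $t^4$ in Theorem~\ref{th:two}, and for refinements of order two or more we have proved only lower bounds. The proofs also use the fact that the tree of ancestors is balanced. For asynchronous models this tree is random, and we do not know the corresponding function $R$.

\end{document}
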